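# A short proof of the error and complexity bounds for stochastic gradient methods in elliptic optimal control with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained minimization of an expected quadratic tracking cost, with regularization parameter $\alpha>0$, governed by an elliptic PDE with a random coefficient. The domain is a convex polytope, the coefficient is uniformly elliptic and uniformly Lipschitz, and the optimal state and adjoint have $H^{r+1}$ regularity. For Finite Elements of degree $r$ and steps $\tau_0/j$ with $\tau_0>1/(2\alpha)$, Martin, Krumscheid and Nobile bounded the mean squared error of the Stochastic Gradient method by $O(j^{-1}+h^{2r+2})$ on a fixed mesh, and by $O(j^{-1})$ on suitably refined meshes. We give a short proof of both bounds and of the resulting complexity estimates. Adding a running Monte Carlo average to the error cancels the noise of the current step, after which the triangle inequality suffices. The proof needs no discrete optimal control, no conditional expectation and no estimate of products. Independence is used once, to compute the variance of a sample mean.

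**Keywords.** PDE constrained optimization, random coefficients, stochastic gradient, Finite Elements, summation by parts

**AMS subject classifications.** 35Q93, 62L20, 65C05, 65N30

## 1. Introduction

When the coefficients of a partial differential equation (PDE) are known only statistically, one often looks for a single control that performs well on average. Computing it involves a mesh, a random sample and an optimization algorithm, and a complexity analysis has to account for all three.

Martin, Krumscheid and Nobile [7] carried out such an analysis for an unconstrained linear-quadratic elliptic problem, under the ellipticity and regularity hypotheses recalled in Assumptions 1–4 below. Their main result concerns the Stochastic Gradient (SG) method with steps $\tau_0/j$, where $\tau_0>1/(2\alpha)$. The mean squared error is $O(j^{-1}+h^{2r+2})$ on a fixed mesh, and $O(j^{-1})$ if the mesh is refined so that $h_j^{r+1}\simeq j^{-1/2}$ [7, Theorems 7 and 9]. If one PDE solve in dimension $n$ costs $O(h^{-n\gamma})$, accuracy $tol$ is then reached with work $O(tol^{-2-n\gamma/(r+1)})$. This saves a logarithm over their bound for steepest descent with a fixed sample. A revised version appeared as [8]; our numbering and comparisons refer to [7].

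Earlier proofs of convergence rates for such iterations follow two routes.

The first route conditions on the past. In [7], the squared error is expanded, the terms are estimated conditionally, and the resulting recursion is solved by bounding products through their logarithms. The fixed-mesh bound also passes through an error analysis of the discrete optimal control. Martin, Nobile and Tsilifis [9] treat multilevel estimators by a similar expansion, assuming $\tau_0>1/\alpha$. Geiersbach and Wollner [4] replace the products by an induction of the kind used in [12]. They allow control constraints, but their $O(j^{-1})$ bound assumes a bounded admissible set and a bias of order $j^{-1}$, whereas the bias here is of order $j^{-1/2}$. Dereich and Müller-Gronbach [3] allow a bias of this size in a general $p$-th mean theory, which rests on a Burkholder–Davis–Gundy inequality.

The second route is deterministic and transfers bounds from averages of the noise to the iterates. It is classical in stochastic approximation; see Walk and Zsidó [14], Chong, Wang and Kulkarni [1], and Kouritzin and Sadeghi [6], who also describe its history. The last paper, for instance, obtains asymptotic rates for semidefinite matrices with convergent averages. In a related spirit, Mishchenko, Khaled and Richtárik [11] analyze random reshuffling by shifting the optimum by partial sums of the sample gradients at the optimum.

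We take the second route and do not claim its principle as new. Our contribution is to show that, for the problem of [7], it reduces to one identity. Every sample Hessian is bounded below by $\alpha I$, so the Hessians need not be averaged. If $m_j$ is the running mean of the sample gradients at the exact optimum $u^*$, then
$$u_j-u^*+\tau_0m_{j-1}$$
obeys the same recursion as the error, with the fresh noise replaced by a term of size $\|m_{j-1}\|$. The sampling error and the discretization bias both enter through $m_j$, which is an ordinary Monte Carlo average. One deterministic lemma then gives both SG theorems.

We obtain Theorems 5, 7 and 9 and Corollaries 2–4 of [7], with the same hypotheses and step-size ranges. No result of [7] is used, and its intermediate estimates (Theorems 2–4, 6 and 8) are bypassed. From PDE theory we quote only $H^2$ regularity for the Laplacian and the standard interpolation estimate.

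Section 2 states the problem. Sections 3 and 4 estimate the sample gradient at $u^*$, and Section 5 treats the fixed-sample method. Section 6 contains the key lemma and the SG bound on a fixed mesh, and Section 7 treats refined meshes. Section 8 concludes.

## 2. Problem setting

Let $(\Gamma,\mathcal F,P)$ be a complete probability space and $D\subset\mathbb R^n$ a bounded domain. Set $U=L^2(D)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and set $Y=H_0^1(D)$. Let $C_p$ be the Poincaré constant, so that $\|y\|\le C_p\|\nabla y\|$ on $Y$.

**Assumption 1.** *The coefficient $a\in L^\infty(D\times\Gamma)$ satisfies $0<a_{\min}\le a\le a_{\max}$ almost everywhere.*

**Assumption 2.** *The domain $D$ is a convex polytope, and $\nabla a\in L^\infty(D\times\Gamma)$.*

**Assumption 3.** *We have $\alpha>0$ and $g,z_d\in U$, and every $u\in U$ is an admissible control.*

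After discarding a null set, the bounds on $a$ hold for every $\omega\in\Gamma$. Put
$$b_\omega(y,v)=\int_D a(\cdot,\omega)\nabla y\cdot\nabla v\,dx,\qquad \kappa=\frac{C_p^2}{a_{\min}},\qquad L=\alpha+\kappa^2 .$$
For a closed subspace $V\subset Y$ and $\phi\in U$, the Riesz theorem gives a unique $S^V_\omega\phi\in V$ with
$$b_\omega(S_\omega^V\phi,v)=\langle\phi,v\rangle\qquad\forall v\in V.$$
It is measurable in $\omega$, being a limit of solutions of finite linear systems with measurable entries.

**Lemma 1.** *The operator $S_\omega^V$ is self-adjoint on $U$ and has norm at most $\kappa$. Hence $A_\omega^V:=\alpha I+(S_\omega^V)^2$ is self-adjoint and $\alpha I\le A_\omega^V\le LI$.*

*Proof.* The expression $\langle\phi,S_\omega^V\psi\rangle=b_\omega(S^V_\omega\phi,S^V_\omega\psi)$ is symmetric in $\phi$ and $\psi$. For $y=S_\omega^V\phi$ we have $\|y\|^2\le\kappa\, b_\omega(y,y)=\kappa\langle\phi,y\rangle\le\kappa\|\phi\|\|y\|$. ∎

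The norm of a self-adjoint operator is its spectral radius. So on any Hilbert space, a self-adjoint $A$ with $\alpha I\le A\le LI$ satisfies
$$\|I-\tau A\|\le q(\tau):=\max_{\alpha\le\lambda\le L}|1-\tau\lambda|. \tag{1}$$

### 2.1. Optimal control problem

Write $S_\omega=S_\omega^Y$. The state $S_\omega(g+u)$ is the weak solution of $-\operatorname{div}(a\nabla y)=g+u$ with $y|_{\partial D}=0$. The problem is to minimize
$$J(u)=\mathbb E[f(u,\omega)],\qquad f(u,\omega)=\tfrac12\|S_\omega(g+u)-z_d\|^2+\tfrac\alpha2\|u\|^2 .$$

**Lemma 2.** *The functional $J$ has a unique minimizer $u^*\in U$, and $\mathbb E[\nabla f(u^*,\omega)]=0$.*

*Proof.* The function $f(\cdot,\omega)$ is quadratic, with gradient $\alpha u+S_\omega(S_\omega(g+u)-z_d)$ and Hessian $A^Y_\omega$. Its coefficients are bounded uniformly in $\omega$. Hence $J$ is a continuous quadratic functional with gradient $\mathbb E[\nabla f(u,\omega)]$ and Hessian at least $\alpha I$. By the Lax–Milgram lemma, this gradient has exactly one zero. ∎

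Denote the optimal state and adjoint by $y^*_\omega=S_\omega(g+u^*)$ and $p^*_\omega=S_\omega(y^*_\omega-z_d)$, and fix an integer $r\ge1$. Our last assumption is the hypothesis of [7, Corollary 1].

**Assumption 4.** *We have $y^*,p^*\in L^2(\Gamma,H^{r+1}(D))$.*

Assumptions 1–4 are in force in all that follows.

## 3. Finite Element approximation of the gradient

Take a shape-regular family of triangulations of $D$. Let $Y^h\subset Y$ be the space of continuous piecewise polynomials of degree at most $r$ on the mesh of size $h$. We quote two standard facts, with constants independent of $w$ and $h$.

- **Regularity** [5, Theorem 3.2.1.2]. If $w\in Y$ and $\Delta w\in L^2(D)$, then $\|w\|_{H^2}\le C\|\Delta w\|$.
- **Interpolation** [13]. If $w\in Y\cap H^{s+1}(D)$ with $s\in\{1,\dots,r\}$, then $\inf_{v\in Y^h}\|\nabla(w-v)\|\le Ch^s\|w\|_{H^{s+1}}$.

The function $w=S_\omega\psi$ satisfies $-\Delta w=(\psi+\nabla a\cdot\nabla w)/a$ and $\|\nabla w\|\le C_p\|\psi\|/a_{\min}$. The first fact therefore gives $\|S_\omega\psi\|_{H^2}\le C\|\psi\|$, uniformly in $\omega$.

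Write $S_\omega^h$ and $A_\omega^h$ for the operators associated with $V=Y^h$, and let $f^h$ be $f$ with $S_\omega$ replaced by $S_\omega^h$. Its gradient,
$$\nabla f^h(u,\omega)=\alpha u+S_\omega^h\big(S_\omega^h(g+u)-z_d\big),$$
is computed by one primal and one adjoint solve, and lies in $Y^h$ whenever $u$ does. It is defined and affine on all of $U$, so we may expand it around the exact optimum:
$$\nabla f^h(u,\omega)=A_\omega^h(u-u^*)+R^h(\omega),\qquad R^h(\omega):=\nabla f^h(u^*,\omega). \tag{2}$$

The next lemma is all that we need from the discretization. Its proof is the Aubin–Nitsche argument [2, Section 3.2], followed by a splitting also used in [7, proof of Theorem 8] and [10, Lemma 5.7].

**Lemma 3.** *There are constants $\sigma$ and $B$, independent of $h$ and $\omega$, such that*
$$\|R^h(\omega)\|\le\sigma,\qquad \|\mathbb E[R^h]\|\le Bh^{r+1}.$$

*Proof.* By Lemma 1, the first bound holds with $\sigma=\alpha\|u^*\|+\kappa^2\|g+u^*\|+\kappa\|z_d\|$.

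Let $T=S_\omega-S_\omega^h$. The function $S_\omega^h\phi$ is the $b_\omega$-orthogonal projection of $S_\omega\phi$ onto $Y^h$. Use this orthogonality, then the Cauchy–Schwarz inequality for $b_\omega$, then interpolation with $s=r$ and $s=1$. Whenever $S_\omega\phi\in H^{r+1}(D)$ and $\psi\in U$, we get
$$\langle T\phi,\psi\rangle=b_\omega(T\phi,S_\omega\psi)=b_\omega(T\phi,T\psi)\le Ch^r\|S_\omega\phi\|_{H^{r+1}}\cdot h\|\psi\| .$$
Thus $\|T\phi\|\le Ch^{r+1}\|S_\omega\phi\|_{H^{r+1}}$. Applying this to both terms of
$$\nabla f(u^*,\omega)-R^h(\omega)=S_\omega^hT(g+u^*)+T(y_\omega^*-z_d)$$
bounds the left side in norm by $Ch^{r+1}\big(\kappa\|y_\omega^*\|_{H^{r+1}}+\|p_\omega^*\|_{H^{r+1}}\big)$. Take expectations and use Lemma 2 and Assumption 4. ∎

## 4. Monte Carlo approximation at the optimal control

Let $\Omega$ be a probability space carrying all the samples. Let $\mathcal H=L^2(\Omega,U)$, with norm $\|X\|_{\mathcal H}^2=\mathbb E[\|X\|^2]$. An average of operators $A^{h}_{\omega_i}$ acts on $\mathcal H$ outcome by outcome. By Lemma 1 it is self-adjoint on $\mathcal H$ and lies between $\alpha I$ and $LI$.

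**Lemma 4.** *Let $\omega_1,\dots,\omega_N$ be independent with law $P$, and let $h_1,\dots,h_N$ be deterministic mesh sizes. Then*
$$\Big\|\frac1N\sum_{i=1}^NR^{h_i}(\omega_i)\Big\|_{\mathcal H}\le\frac{\sigma}{\sqrt N}+\frac BN\sum_{i=1}^Nh_i^{r+1}.$$

*Proof.* By Lemma 3, the second term bounds the norm of the mean. The centered summands are independent, hence orthogonal in $\mathcal H$, and each has norm at most $\sigma$. This gives the first term. ∎

This is the only place where independence is used.

## 5. Steepest descent with a fixed sample

Draw $\omega_1,\dots,\omega_N$ independently with law $P$. From a deterministic $\widehat u_0$, iterate
$$\widehat u_{j+1}=\widehat u_j-\frac\tau N\sum_{i=1}^N\nabla f^h(\widehat u_j,\omega_i).$$

**Theorem 1** ([7, Theorem 5]). *Let Assumptions 1–4 hold, let $0<\tau<2\alpha/L^2$, and put $\rho=-\log(1-2\alpha\tau+L^2\tau^2)>0$. Then*
$$\mathbb E[\|\widehat u_j-u^*\|^2]\le C_1e^{-\rho j}+\frac{C_2}N+C_3h^{2r+2},$$
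*where the constants depend only on the data, $\tau$ and $\|\widehat u_0-u^*\|$.*

*Proof.* By (2), the error $e_j=\widehat u_j-u^*$ satisfies $e_{j+1}=(I-\tau A)e_j-\tau\xi$, where $A$ and $\xi$ are the sample means of $A^h_{\omega_i}$ and $R^h(\omega_i)$. For $\lambda\in[\alpha,L]$ we have $(1-\tau\lambda)^2\le e^{-\rho}$. Hence (1) and a geometric series give
$$\|e_j\|_{\mathcal H}\le e^{-\rho j/2}\|e_0\|+\frac{\tau}{1-e^{-\rho/2}}\|\xi\|_{\mathcal H}.$$
Insert Lemma 4 and square. ∎

For the complexity statements we adopt the cost model of [7]. The iterations start from zero, and one solve on the mesh of size $h$ costs $O(h^{-n\gamma})$, with $\gamma\in[1,3]$. *Accuracy $tol$* means a mean squared error of order $tol^2$.

**Corollary 1.** *In the setting of Theorem 1, accuracy $tol$ is reached with work $W\lesssim tol^{-2-\frac{n\gamma}{r+1}}|\log tol|$.*

*Proof.* Take $j=\lceil2\rho^{-1}|\log tol|\rceil$, $N\simeq tol^{-2}$ and $h\simeq tol^{1/(r+1)}$ in $W\lesssim jNh^{-n\gamma}$. ∎

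## 6. Stochastic Gradient on a fixed mesh

Fix a batch size $\overline N\ge1$, a deterministic $u_1$ and deterministic mesh sizes $h_j$. With independent samples $\omega_j^{(k)}$ of law $P$, the SG method is
$$u_{j+1}=u_j-\frac{\tau_j}{\overline N}\sum_{k=1}^{\overline N}\nabla f^{h_j}(u_j,\omega_j^{(k)}),\qquad\tau_j=\frac{\tau_0}j . \tag{3}$$
Let $A_j$ and $\xi_j$ be the averages over $k$ of $A^{h_j}_{\omega_j^{(k)}}$ and $R^{h_j}(\omega_j^{(k)})$. By (2), the error $e_j=u_j-u^*$ satisfies
$$e_{j+1}=(I-\tau_jA_j)e_j-\tau_j\xi_j . \tag{4}$$
Define the running mean $m_j=\frac1j\sum_{i=1}^j\xi_i$, with $m_0=0$. It averages $j\overline N$ independent residuals, so Lemma 4 gives
$$\|m_j\|_{\mathcal H}\le\frac\sigma{\sqrt j}+\frac Bj\sum_{i=1}^jh_i^{r+1}. \tag{5}$$

The following deterministic lemma transfers such a bound from $m_j$ to $e_j$.

**Lemma 5.** *In a Hilbert space with norm $|\cdot|$, let (4) hold with self-adjoint operators $\alpha I\le A_j\le LI$ and steps $\tau_j=\tau_0/j$, where $\tau_0>1/(2\alpha)$. Let $\varepsilon\ge0$ and $\beta_j=j^{-1/2}+\varepsilon$. If $|m_j|\le K\beta_j$ for all $j\ge1$, then*
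$$|e_j|\le C\,(|e_1|+K)\,\beta_j\qquad\text{for all }j\ge1,$$
*where $C$ depends only on $\alpha$, $L$ and $\tau_0$.*

*Proof.* Since $m_j=m_{j-1}+(\xi_j-m_{j-1})/j$, we have
$$\tau_0m_j=\tau_0m_{j-1}+\tau_j\xi_j-\tau_jm_{j-1}.$$
Add this to (4). The noise $\xi_j$ cancels, and $v_j:=e_j+\tau_0m_{j-1}$ satisfies
$$\boxed{\,v_{j+1}=(I-\tau_jA_j)\,v_j+\tau_j(\tau_0A_j-I)\,m_{j-1}\,} \tag{6}$$

We have $|m_{j-1}|\le2K\beta_j$. Also $\beta_{j+1}\ge(1-\frac1{2j})\beta_j$, because $(1+t)^{-1/2}\ge1-t/2$. Put $x_j=|v_j|/\beta_j$ and $M=2\tau_0(1+\tau_0L)K$. The triangle inequality in (6), together with (1), yields
$$\Big(1-\frac1{2j}\Big)x_{j+1}\le q(\tau_j)\,x_j+\frac Mj . \tag{7}$$

Let $\delta=\alpha\tau_0-\frac12>0$. For $j\ge\tau_0L$ we have $q(\tau_j)=1-\alpha\tau_0/j\ge0$, so the right side of (7) equals
$$\Big(1-\frac{\alpha\tau_0}j\Big)x_j+\frac\delta j\cdot\frac M\delta .$$
The two weights add up to $1-\frac1{2j}$. Hence $x_{j+1}\le\max\{x_j,M/\delta\}$.

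For the finitely many $j<\tau_0L$, (7) gives $x_{j+1}\le2(1+\tau_0L)x_j+2M$. Since $x_1\le|e_1|$, it follows that $\sup_jx_j\le C(|e_1|+K)$. Finally, $|e_j|\le|v_j|+\tau_0|m_{j-1}|\le(x_j+2\tau_0K)\beta_j$. ∎

Dividing by the expected rate and bounding the quotient by a maximum is a standard device; compare [12] and [3, proof of Theorem 2.4]. Identity (6) is what allows it to be applied directly to the norm.

**Theorem 2** ([7, Theorem 7]). *Let Assumptions 1–4 hold, let $\tau_0>1/(2\alpha)$, and take $h_j=h$ in (3). Then*
$$\mathbb E[\|u_j-u^*\|^2]\le D_1j^{-1}+D_2h^{2r+2}\qquad\text{for all }j\ge1,$$
*where $D_1$ and $D_2$ depend only on the data, $\tau_0$ and $\|u_1-u^*\|$.*

*Proof.* By (5), Lemma 5 applies in $\mathcal H$ with $\varepsilon=h^{r+1}$ and $K=\max\{\sigma,B\}$. Square its conclusion. ∎

**Corollary 2.** *In the setting of Theorem 2, accuracy $tol$ is reached with work $W\lesssim tol^{-2-\frac{n\gamma}{r+1}}$.*

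*Proof.* Take $j\simeq tol^{-2}$ and $h\simeq tol^{1/(r+1)}$ in $W\lesssim j\overline Nh^{-n\gamma}$. ∎

**Remark 1.** Lemma 5 can also be applied in $U$ to a single run of (3). For any sequence of samples, including a dependent or deterministic one, a bound $\|m_j\|\le K\beta_j$ thus implies a bound of the same order on $\|u_j-u^*\|$.

## 7. Stochastic Gradient on refined meshes

We now let $h_j$ decrease. The error bound holds whether or not the meshes are nested.

**Theorem 3** ([7, Theorem 9]). *Let Assumptions 1–4 hold, let $\tau_0>1/(2\alpha)$, and suppose that $h_j^{r+1}\le c_1j^{-1/2}$ in (3). Then*
$$\mathbb E[\|u_j-u^*\|^2]\le F_1j^{-1}\qquad\text{for all }j\ge1,$$
*where $F_1$ depends only on the data, $\tau_0$, $c_1$ and $\|u_1-u^*\|$.*

*Proof.* Since $\sum_{i\le j}i^{-1/2}\le2\sqrt j$, (5) shows that Lemma 5 applies in $\mathcal H$ with $\varepsilon=0$ and $K=\sigma+2Bc_1$. ∎

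The schedule used in [7] consists of nested meshes of size
$$h_j=h_02^{-\ell(j)},\qquad\ell(j)=\Big\lceil\frac{\log_2j-\log_2(2\alpha\tau_0)}{2r+2}\Big\rceil .$$
With $c_1=h_0^{r+1}\sqrt{2\alpha\tau_0}$ and $c_0=2^{-(r+1)}c_1$, it satisfies
$$c_0j^{-1/2}\le h_j^{r+1}\le c_1j^{-1/2}. \tag{8}$$
In particular, it is covered by Theorem 3.

**Corollary 3.** *In the setting of Theorem 3, suppose that the meshes are nested and satisfy (8) for some $c_0>0$. Then accuracy $tol$ is reached with work $W\lesssim tol^{-2-\frac{n\gamma}{r+1}}$.*

*Proof.* By nestedness, $u_{j+1}\in Y^{h_j}$, so step $j$ takes place entirely on the mesh of size $h_j$. Take $j_{\max}\simeq tol^{-2}$. Then
$$W\lesssim\overline N\sum_{j\le j_{\max}}h_j^{-n\gamma}\lesssim j_{\max}^{\,1+\frac{n\gamma}{2r+2}}\simeq tol^{-2-\frac{n\gamma}{r+1}}.\qquad∎$$

**Remark 2.** In the notation of [7], $l=2\alpha$, so our step-size condition is their condition $\tau_0>1/l$. Their recursion (41) for variable meshes has contraction factor $1-\tau_jl/2+O(\tau_j^2)$, because part of the contraction is spent on absorbing the bias. As written, it gives the rate $j^{-1}$ only for $\tau_0>2/l$. In our proof the bias is part of $m_j$ and uses none of the contraction, so the whole range stated in their Theorem 9 is covered.

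## 8. Conclusions

Under Assumptions 1–4, the three methods of [7] are governed by one quantity: the Monte Carlo average of the discrete gradients at the exact optimal control. With a fixed sample, this average appears directly in the error equation. For the Stochastic Gradient method with steps $\tau_0/j$, identity (6) makes it appear.

The argument uses the absence of control constraints and the bounds $\alpha I\le A_\omega^h\le LI$ for every sample. We make no claim for projected iterations, for objectives that are strongly convex only on average, or for the growing batch sizes considered in [7, Remark 5].
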